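# Guaranteed Completion of Entirely Missing Frames via $*_L$-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the recovery of a three-way tensor when most of its frontal slices (frames) are entirely missing. Existing guarantees for the $*_L$-SVD do not cover this situation. For transforms with flat entries, such as the DFT and DCT, we determine for every individual tensor how many frames are needed, up to polylogarithmic factors. The answer is a geometric quantity, called congestion, which measures how densely the singular subspaces of the transformed slices crowd into a common subspace. With fewer frames, no method can recover the tensor stably, however the frames are chosen. With polylogarithmically more frames, drawn at random, a polynomial-time algorithm recovers all frames to a prescribed accuracy. No incoherence, smoothness or randomness of the tensor is assumed. Below the threshold, the same algorithm recovers every tensor of tubal rank $r$ outside two fixed subspaces, whose dimensions are nearly optimal. Dense noise and grossly corrupted frames are also treated.

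**Keywords:** tensor completion; tensor SVD; missing slices; instance optimality; operator scaling

## 1. Introduction

Remote sensing data are often lost in whole frames. A transmission fails, a spectral band is unusable, or clouds cover the scene on a given date. The usual CP and Tucker models cannot fill such a gap, since the coefficients of an unseen frame are unconstrained. The standard remedies add smoothness or delay embeddings [9,10].

The low-tubal-rank model [2,3] imposes low rank after a transform $L$ has mixed the frames, so it may constrain a frame that was never seen. Its theory, however, assumes that entries or tubes are sampled throughout the tensor [4–6]. In particular, Wang, Zhou and Zhao [1] bound the error of a nuclear norm estimator under uniform sampling of entries, sparse outliers and dense noise. Lost frames can enter their model only as corruptions, and their bound is uninformative when most frames are lost. The bound also has the same form for every orthogonal $L$, including the identity, for which a lost frame is clearly unrecoverable.

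We ask which tensors can be completed from a few whole frames, and whether this can be done efficiently. We obtain three answers.

1. Each tensor has a *congestion*, and this many frames are necessary (Theorem 3). The same number of random frames, times a polylogarithmic factor, suffices in polynomial time (Theorem 1).
2. From $N$ random frames, every $d_1\times d_2\times d_3$ tensor of tubal rank $r$ is recovered outside a fixed column subspace and a fixed row subspace. Their dimensions are at most $rd_3/N$ up to logarithms (Theorem 2), and this order is optimal (Theorem 4).
3. Up to logarithms, the tolerable fraction of arbitrarily corrupted frames is the reciprocal of the congestion (Corollary 1). This is optimal in the worst case.

Nuclear norm minimization does not achieve these results. It can fail with one missing frame on a tensor that our algorithm recovers from polylogarithmically many frames (Section 7). The missing ingredient is a rescaling of the column and row spaces, which must be learned together with the tensor.

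Section 2 fixes the notation, and Section 3 formulates the problem. Section 4 gives the algorithm, and Section 5 states the upper and lower bounds. Sections 6–8 contain related work, examples and conclusions. The theorems are proved in Appendix A.

## 2. Preliminaries

### 2.1. Notations

Let $d=d_1\vee d_2$ and $m=d_3$. We work over $\mathbb C$ to include the DFT. The matrix spectral norm is $\|\cdot\|$, the semidefinite order is $\preceq$, and $\Pi_{\mathcal W}$ is the orthogonal projector onto a subspace $\mathcal W$. The letter $C$ denotes absolute constants.

A tensor $T$ is identified with its *frames* $T(t)\in\mathbb C^{d_1\times d_2}$, $t\in[m]$. We write $\mathbb E$ for the average over $t\in[m]$, and $\hat{\mathbb E}$ for the average over a batch of sampled indices.

### 2.2. Tensor $*_L$-Singular Value Decomposition

Let $L$ be a known $m\times m$ unitary matrix, and put
$$\varphi_k(t)=\sqrt m\,L_{kt},\qquad \mu=\max_{k,t}|\varphi_k(t)|^2 .$$
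Thus $\mu=1$ for the DFT and $\mu\le2$ for the DCT. The normalized *transformed slices* $T_k$ are given by
$$T_k=\mathbb E[\varphi_k(t)T(t)],\qquad T(t)=\sum_k\overline{\varphi_k(t)}\,T_k .$$

The $*_L$-SVD consists of the SVDs of these slices, and the tubal rank is $\max_k\operatorname{rank}T_k$. The singular subspaces are $\mathcal U_k=\operatorname{range}T_k$ and $\mathcal V_k=\operatorname{range}T_k^*$.

For matrices $A$ and $B$, the tensor $ATB$ has frames $AT(t)B$ and slices $AT_kB$. Errors are measured on the worst frame:
$$\|T\|_{\rm fr}=\max_t\|T(t)\| .$$

## 3. Completion of Missing Frames

### 3.1. The Observation Model

Let $T$ be the signal and $\Xi$ an arbitrary fixed noise tensor, and set
$$Y=T+\Xi,\qquad \|\Xi\|_{\rm fr}\le\sigma/2 .$$
We observe $(t_i,Y(t_i))$ for $N$ independent uniform indices $t_i\in[m]$. All other frames are missing. In the noiseless case, $\sigma>0$ is a freely chosen precision parameter. Gross corruptions are added in Corollary 1.

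### 3.2. The Congestion of a Tensor

For $0\le\delta<1$, let $\dim_\delta(\mathcal U,\mathcal W)$ be the largest dimension of a subspace of $\mathcal U$ whose unit vectors all lie within distance $\delta$ of $\mathcal W$. In particular, $\dim_0(\mathcal U,\mathcal W)=\dim(\mathcal U\cap\mathcal W)$.

**Definition 1** (Congestion). *The congestion of $T$ at tolerance $\delta$ is*
$$\kappa_\delta(T)=\max_{0\ne\mathcal W\subseteq\mathbb C^{d_1}}\frac{\sum_k\dim_\delta(\mathcal U_k,\mathcal W)}{\dim\mathcal W}\ \vee\ \max_{0\ne\mathcal W\subseteq\mathbb C^{d_2}}\frac{\sum_k\dim_\delta(\mathcal V_k,\mathcal W)}{\dim\mathcal W}.$$

We have $\kappa_0\le\kappa_\delta\le m$. By compactness, $\kappa_\delta(T)=\kappa_0(T)$ for all sufficiently small $\delta$.

The natural coherence parameter for this problem is
$$\nu(T)=\Big\|\sum_k\Pi_{\mathcal U_k}\Big\|\vee\Big\|\sum_k\Pi_{\mathcal V_k}\Big\| .$$
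Taking traces against $\Pi_{\mathcal W}$ gives $\kappa_\delta\le\nu/(1-\delta^2)$. The congestion can be smaller than $\nu$ by a factor of order $m$. Unlike $\nu$, the number $\kappa_0$ is invariant under $T\mapsto ATB$ with $A,B$ invertible.

Two questions arise:

**Q1:** How can the missing frames be computed when no good rescaling $(A,B)$ is known?

**Q2:** Does the congestion govern the number of frames needed?

Section 4 addresses **Q1**, and Section 5 answers **Q2**.

## 4. Algorithm

For $M\succeq0$ and $W\succ0$, the *parallel sum* [21] is
$$M:W=W^{1/2}g(W^{-1/2}MW^{-1/2})W^{1/2},\qquad g(x)=\frac{x}{1+x}.$$

The balancing routine $\mathsf{Bal}(S,w,(M_k))$ iterates the map
$$\Phi(W)=S+w\sum_k(M_k:W)$$
from $W=S$. It returns the first iterate satisfying $\Phi(W)\preceq2W$. Its effect is to enlarge $S$ along directions shared by many $M_k$.

The algorithm maintains an estimate $X$ and positive definite matrices $S,S'$. **Throughout, $A=S^{-1/2}$ and $B=S'^{-1/2}$ denote the current rescalings.** Its parameters are $\kappa\ge1$, $\sigma>0$ and an odd integer $\ell$. With a small absolute constant $c_0$, put
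$$\eta=c_0/\ell^2,\qquad H=\kappa/\eta,\qquad n=\lceil\mu\kappa\ell/\eta^3\rceil. \tag{1}$$
A *batch* consists of $n$ new observations.

---

**Algorithm 1** (Frame completion with learned rescaling)

Initialize $X=0$, $S=I$ and $S'=I$. For $\tau=2^{\ell-1}\sigma,\dots,2\sigma,\sigma$, put $\rho=\sqrt H\,\tau$ and $R=Y-X$, and perform the following round.

**1. Calibration.** For $j=0,\dots,\ell-1$, draw a batch and put $\lambda_j=2^{\ell-j}/\eta$. Update simultaneously
$$S\leftarrow S+\frac{8}{\lambda_j\rho^2}\hat{\mathbb E}[RB^2R^*],\qquad S'\leftarrow S'+\frac{8}{\lambda_j\rho^2}\hat{\mathbb E}[R^*A^2R].$$
Denote the resulting rescalings by $A_c,B_c$.

**2. Filtering.** Set $Q_k=I$ for all $k$. For $j=1,\dots,\ell$, draw a batch and put $h_j=2^{\ell-j}H$ and $Z^j_k=X_k+\hat{\mathbb E}[\varphi_kR]$.

- If $j$ is odd:
  - (a) $S\leftarrow S+\eta\rho^{-2}\hat{\mathbb E}[RB_c^2R^*]$.
  - (b) $M_k=\tau^{-2}Z_k^jBQ_kB(Z^j_k)^*$, and $S\leftarrow\mathsf{Bal}(S,4/h_j,(M_k))$.
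  - (c) Let $P_k$ project onto the eigenspaces of $AM_kA$ with eigenvalues above $1$.
- If $j$ is even:
  - (a) $S'\leftarrow S'+\eta\rho^{-2}\hat{\mathbb E}[R^*A_c^2R]$.
  - (b) $M_k=\tau^{-2}(Z_k^j)^*AP_kAZ^j_k$, and $S'\leftarrow\mathsf{Bal}(S',4/h_j,(M_k))$.
  - (c) Let $Q_k$ project onto the eigenspaces of $BM_kB$ with eigenvalues above $1$.

**3. Update.** Set $X_k\leftarrow Z_k^\ell BQ_kB^{-1}$ for all $k$.

**Output:** the estimate $X$ after the last round.

---

The residual $R$ is evaluated only on sampled frames. The number of observations is
$$N=2\ell^2n\le C\mu\kappa\ell^9. \tag{2}$$
Given a budget $N$, one takes the largest $\kappa$ that it allows. The ranks and the congestion need not be known. We assume from now on that
$$2^\ell\ge4dm\,(1+\|T\|_{\rm fr}/\sigma). \tag{3}$$

**Complexity Analysis:** We show in Appendix A.3 that $\|S\|,\|S'\|\le4^\ell$ throughout, with probability at least $1-e^{-2\ell}$. If an iterate exceeds this bound, the algorithm stops and returns zero. The iterates of $\mathsf{Bal}$ increase, and each nonfinal iteration at least doubles the determinant. Hence there are $O(\ell d+\ell^2)$ such iterations in total. Counting an eigendecomposition as $O(d^3)$ operations, the total cost is
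$$O\big(Nd^2(m+d)+\ell(\ell+d)md^3\big).$$

## 5. Statistical Performance

### 5.1. Upper Bounds on the Estimation Error

**Theorem 1** (Recovery of all frames). *Let $T$ be any tensor and let $0<\delta<1$. If $\kappa\ge8\kappa_\delta(T)$, then with probability at least $1-e^{-\ell}$ the output of Algorithm 1 satisfies*
$$\|X-T\|_{\rm fr}\le C\sqrt\mu\,\kappa\ell^2\chi\,\sigma,\qquad \chi=(9dm/\delta^2)^{\log_2(2d)}. \tag{4}$$
*If $\kappa\ge\nu(T)$, then (4) holds with $\chi=1$.*

*In particular, suppose there is no noise, $\|T\|_{\rm fr}\le a$ and $0<\epsilon<1$. Then suitable parameters give $\|X-T\|_{\rm fr}\le\epsilon a$ from*
$$N\le C\mu\,(1\vee\kappa_\delta(T))\,\big[\log(2d)\log(2dm/\delta)+\log(1/\epsilon)\big]^9$$
*random frames.*

**Remark 1** (Exact recovery). For noiseless integer-valued data with $a\ge1$, taking $\epsilon<1/(2a)$ and rounding recovers every entry of every frame exactly.

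The next theorem applies even when there are too few frames to identify $T$.

**Theorem 2** (Recovery below the threshold). *Let $T$ be any tensor of tubal rank at most $r$, and let $\kappa\ge1$ be arbitrary. There are subspaces $\mathcal W\subseteq\mathbb C^{d_1}$ and $\mathcal W'\subseteq\mathbb C^{d_2}$, independent of the sample, with*
$$\dim\mathcal W\vee\dim\mathcal W'\le\frac4\kappa\sum_k\operatorname{rank}T_k\le C\mu\ell^9\,\frac{rm}{N},$$
*such that, with probability at least $1-e^{-\ell}$,*
$$\|\Pi_{\mathcal W^\perp}(X-T)\Pi_{\mathcal W'^\perp}\|_{\rm fr}\le C\sqrt\mu\,\kappa\ell^2\sigma .$$

A frame of $T$ can have full rank even when $r=1$. Theorem 2 confines the unrecovered part of every frame to the same two small subspaces.

**Corollary 1** (Grossly corrupted frames). *In Theorem 1, suppose that at most $m/(10N)$ frames of $Y$, at unknown positions, are replaced by arbitrary matrices before sampling. From $q$ independent runs, one can select in polynomial time an output satisfying three times the bound (4), with probability at least $1-e^{-q/5}$.*

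### 5.2. Lower Bounds

**Theorem 3** (Congestion is necessary for every tensor). *Let $0\le\delta<1$, and let $\Omega\subseteq[m]$ be any set with $|\Omega|<\kappa_\delta(T)$. There is a tensor $\Delta\ne0$, whose frames have rank at most one, such that*
$$\operatorname{rank}(T+c\Delta)_k\le\operatorname{rank}T_k\quad\text{for all }k\text{ and all scalars }c,$$
$$\sum_{t\in\Omega}\|\Delta(t)\|^2\le\delta^2\sum_{t\in[m]}\|\Delta(t)\|^2 .$$
*In particular, fewer than $\kappa_0(T)$ frames never determine $T$, even if all its slice ranks are known.*

**Remark 2** (Instance optimality). Suppose some procedure observes a set $\Omega$, possibly tailored to $T$. Suppose its error is at most $K\ge1$ times the noise level, for every tensor whose slice ranks are at most those of $T$.

Then $|\Omega|\ge\kappa_\delta(T)$ for $\delta=1/(3K\sqrt m)$. Otherwise $T$ and $T+\Delta$ would give the same observations at noise level $\|\Delta\|_{\rm fr}/(3K)$, a contradiction. Therefore, in the noiseless case, Algorithm 1 reaches accuracy $\epsilon$ from $\mu|\Omega|\operatorname{polylog}(dmK/\epsilon)$ random frames.

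**Theorem 4** (The unrecovered subspaces cannot be smaller). *Let $N<m$ and $s=\min\{d_1,d_2,\lfloor rm/(N+1)\rfloor\}\ge1$. There is a centered Gaussian tensor $T$ of tubal rank at most $r$, with entry variances at most $m$, that has the following property.*

*For any estimator $X$ using $N$ noiseless frames chosen independently of $T$, the probability that some subspaces $\mathcal W,\mathcal W'$ satisfy*
$$\dim\mathcal W+\dim\mathcal W'<\frac s2,\qquad \|\Pi_{\mathcal W^\perp}(X-T)\Pi_{\mathcal W'^\perp}\|_{\rm fr}<\frac1{12dm}$$
*is less than $3/4$.*

**Remark 3** (The remaining parameters). The corruption fraction in Corollary 1 is optimal up to logarithms. For the DFT and $\kappa\mid m$, let $T(t)=e_1e_1^*$ when $\kappa\mid t$, and $T(t)=0$ otherwise. This tensor has congestion $\kappa$, and changing $m/\kappa$ frames erases it.

The factor $\mu$ in (2) is also necessary. If $L$ consists of $\mu$ equal diagonal DFT blocks and $T$ lives in one block, only a fraction $1/\mu$ of the samples is informative.

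## 6. Connections and Differences with Previous Works

We first compare with the closest recovery results.

(1) *Low-tubal-rank completion.* The guarantees in [1,4–6] concern sampled entries or tubes, under incoherence or bounded entries. Recent work treats cross-concentrated sampling [7] and lateral slices with additional priors [8]. To our knowledge, no earlier result determines the number of whole frontal slices needed.

(2) *Compressed sensing.* When $d_1=d_2=1$, the congestion is the sparsity, and the problem is that of [11]. Recovery with fusion frames [12] also benefits from well-spread subspaces, but there the subspaces are known.

(3) *System realization.* For the DFT, the frames form the impulse response of a linear system. The Ho–Kalman method [13] needs consecutive frames and rank conditions on block Hankel matrices. Algorithm 1 needs neither, and it applies to transforms without shift structure.

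Our method draws on the following ideas.

(1) Reweighting coherent rows is used for matrix completion in [15]. Recovery outside a few discarded rows and columns is developed by Kelner et al. [14]. Theorem 2 is an analogue in which unknown subspaces replace coordinates.

(2) Subspace density criteria govern Tyler's estimator [16] and radial isotropic position [17,18]. The routine $\mathsf{Bal}$ is a regularized iteration of Tyler's type, and its two-sided use is related to operator scaling [19]. Those works assume that the objects to be rescaled are given. Here they belong to the unknown tensor.

(3) Fresh batches are used as in the golfing scheme [20]. Lemma A2 is related to the reweighting argument for uniform sampling in [22]. Corollary 1 uses the selection rule of [23].

## 7. Examples

**Random factors.** Let $L$ be real, and let $T$ be a product of Gaussian factors of tubal rank $r$, as in the simulations of [1]. Its singular subspaces are independent and uniformly distributed. Matrix concentration gives $\nu(T)\le C\big(rm/(d_1\wedge d_2)+\log(2dm)\big)$ with high probability. If $rm\le d_1\wedge d_2$ and $\mu=O(1)$, polylogarithmically many frames recover all $m$ frames.

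**Static subspaces.** If all $\mathcal U_k$ equal one nonzero subspace, then $\kappa_0=m$, and every frame is needed. This is the familiar obstruction for generic tensors of small CP rank.

**A dominant static component.** Take the DFT with $d_1=d_2=m+1$, fix $t_0$, and set
$$u_k=\frac{\sqrt8\,e_0+e_k}{3},\qquad T_k=\varphi_k(t_0)\,u_ku_k^* .$$
Subtracting $me_0e_0^*$ from frame $t_0$ turns the slices into $\varphi_k(t_0)(u_ku_k^*-e_0e_0^*)$. Each nuclear norm drops from $1$ to $2/3$. Thus nuclear norm minimization fails whenever this one frame is missing. Here $\nu(T)\ge8m/9$.

Now suppose $p$ of the vectors $u_k$ lie within $1/6$ of a subspace $\mathcal W$. The matrix formed by these vectors has all singular values at least $1/3$. The Eckart–Young theorem gives $(p-\dim\mathcal W)/9\le p/36$. Hence $\kappa_{1/6}(T)\le4/3$, and Theorem 1 applies with polylogarithmically many frames.

## 8. Conclusions

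Low tubal rank under a flat transform allows entire frames to be reconstructed. For each tensor, the congestion gives the number of frames needed up to polylogarithmic factors, and this number is attainable in polynomial time.

The results have three limitations.

(1) The exponent in (2) has not been optimized. The guarantees are asymptotic in nature, and we report no experiments.

(2) For general real-valued data, we prove recovery to any prescribed accuracy, rather than exact recovery from a fixed sample.

(3) The noise factor $\chi$ is quasi-polynomial in the worst case. We do not know whether a polynomial factor is attainable with the same number of frames.

## Appendix A. Proof of Theoretical Results

### A.1. Additional Notations and Preliminaries

For a tensor $D$, or any family of matrices $(D_k)$, define
$$\|D\|_{\rm sp}=\max_k\|D_k\|,\qquad \|D\|_{\rm row}^2=\Big\|\sum_kD_kD_k^*\Big\|,\qquad \|D\|_{\rm col}^2=\Big\|\sum_kD_k^*D_k\Big\|.$$
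Parseval's identity gives $\sum_kD_kD_k^*=\mathbb E[DD^*]$ and $\sum_kD_k^*D_k=\mathbb E[D^*D]$. Thus all three norms are at most $\|D\|_{\rm fr}$.

If $D_k=K_kJ_k$, writing $D(t)$ as a block row times a block column gives
$$D(t)^*D(t)\preceq\mu\|K\|_{\rm row}^2\sum_kJ_k^*J_k. \tag{A1}$$

The *mirror* of a statement is obtained by taking adjoints, conjugating $\varphi$, and exchanging left and right objects. It has the same proof.

**Parallel sums.** We use the variational formula [21]
$$x^*(M:W)x=\min_{y+z=x}(y^*My+z^*Wz). \tag{A2}$$
It implies the following facts.

- $M:W$ is monotone in both arguments and is dominated by each.
- $M:cW\preceq c(M:W)$ for $c\ge1$.
- If $0\preceq K\preceq M$ and $K\preceq W$, then $K\preceq2(M:W)$.

Consequently, the iterates of $\Phi$ increase and are bounded by $S+w\sum_kM_k$. They converge to a fixed point, so $\mathsf{Bal}$ terminates. Moreover, every iterate is dominated by every $W\succ0$ satisfying $\Phi(W)\preceq W$.

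**Concentration.** Below, "with high probability" means with failure probability at most $e^{-10\ell}$ per application of the next two inequalities. All matrices involved have dimensions at most $2^\ell$.

Suppose $\|W(t)\|\le b$ and $\|\mathbb EWW^*\|\vee\|\mathbb EW^*W\|\le v^2$. The matrix Bernstein inequality [24, Theorem 1.6] gives, with high probability,
$$\|\hat{\mathbb E}W-\mathbb EW\|\le C\big(v\sqrt{\ell/n}+b\ell/n\big). \tag{A3}$$

If $0\preceq W(t)\preceq bI$, then with high probability
$$\tfrac12\mathbb EW-\frac{Cb\ell}{n}I\ \preceq\ \hat{\mathbb E}W\ \preceq\ 2\,\mathbb EW+\frac{Cb\ell}nI. \tag{A4}$$
To obtain (A4), apply (A3) after conjugating by $(\mathbb EW+C'b\ell I/n)^{-1/2}$, with $C'$ large.

### A.2. The Main Estimate

Call a matrix $0\prec G\preceq I$ *left admissible* if
$$GY=F+\Lambda,\qquad\|\Lambda\|_{\rm fr}\le\sigma,\qquad\sum_k\Pi_k\preceq\kappa I,$$
where $\Pi_k$ projects onto the range of $F_k$. Right admissibility of $G'$ is the mirror condition, with $YG'=F'+\Lambda'$. These matrices appear only in the analysis.

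**Proposition A1.** *Fix admissible $G$ and $G'$, and run Algorithm 1 without the stopping rule. With probability at least $1-e^{-2\ell}$,*
$$S\preceq2G^{-2},\qquad S'\preceq2G'^{-2} \tag{A5}$$
*hold throughout, and the output satisfies $\|G(Y-X)G'\|_{\rm fr}\le C\sqrt\mu\,\kappa\ell^2\sigma$.*

#### A.2.1. Mainstream of Proving Proposition A1

Until the last step, the constants $C$ do not depend on $c_0$. From (1),
$$\frac{\mu H\ell}{n}\le\eta^2,\qquad \frac{\rho^2}{\eta}\cdot\frac{\mu\ell}{n}\le\eta\tau^2,\qquad\kappa\ell^2\tau^2=c_0\rho^2. \tag{A6}$$

The matrices $S,S'$ only increase. A later $A$ is therefore a contraction times an earlier $A$, and a later $B$ is an earlier $B$ times a contraction. Upper bounds on rescaled tensors thus persist. Under (A5), we also have $\|GA^{-1}\|,\|B^{-1}G'\|\le\sqrt2$.

Call an update of $S$ *safe* if, for $1\le\gamma\le2$, it takes a bound $S\preceq\gamma G^{-2}$ to $S\preceq(\gamma+C\eta)G^{-2}$. Each side is updated at most $3\ell^2$ times. For small $c_0$, (A5) follows inductively once every update is shown to be safe.

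We also maintain the following invariant at the start of each round:

> **I($\rho$).** The tensor $D=GRB$ satisfies
> $$\|D\|_{\rm row}\le\rho,\qquad D(t)^*D(t)\preceq\mu H\Big(\sum_kD_k^*D_k+\rho^2I\Big)\quad\text{for all }t,$$
> and $ARG'$ satisfies the mirror inequalities.

It holds initially because $\|Y\|_{\rm fr}\le\rho$ by (3). It persists when $S,S'$ increase. We prove that a round turns **I($\rho$)** into **I($\rho/2$)**.

**Step 1: Calibration.** We claim that, before calibration step $j$,
$$\|GRB\|_{\rm col}^2\vee\|ARG'\|_{\rm row}^2\le\lambda_j\rho^2 .$$
For $j=0$, this follows from $\|D\|_{\rm col}^2\le d\|D\|_{\rm row}^2$ and $\lambda_0\ge d$.

Assume the claim for $j$. The invariant gives $\|D\|_{\rm fr}^2\le2\mu H\lambda_j\rho^2$. By (A4) and (A6),
$$\hat{\mathbb E}DD^*\preceq(2+C\eta^2\lambda_j)\rho^2I,\qquad\hat{\mathbb E}D^*D\succeq\tfrac12\mathbb ED^*D-C\eta^2\lambda_j\rho^2I .$$
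The first inequality shows that the update of $S$ is safe, since $\lambda_j\ge1/\eta$.

Let $S'_+$ be the updated right matrix. Since $A^2\succeq G^2/2$, the second inequality gives
$$BS'_+B\succeq I+\frac4{\lambda_j\rho^2}\hat{\mathbb E}D^*D\succeq\frac{2}{\lambda_j\rho^2}\mathbb ED^*D .$$
Hence the new value of $\|GRB\|_{\rm col}^2$ is at most $\lambda_j\rho^2/2$. Together with the mirror argument, this proves the claim.

With $v=\rho/\sqrt\eta$, we therefore have
$$\|GRB_c\|_{\rm row}\le\rho,\qquad\|GRB_c\|_{\rm col}\le v,\qquad\|GRB_c\|_{\rm fr}\le v\sqrt{2\mu H}, \tag{A7}$$
and the mirror bounds.

**Step 2: The filtering updates are safe.** Consider an odd stage $j$. Even stages are its mirror. Update (a) is safe by (A4), (A6) and (A7).

The termination condition of $\mathsf{Bal}$ gives, after (b) and (c),
$$\sum_kg(AM_kA)\preceq\tfrac12h_jI,\qquad\sum_kP_k\preceq h_jI. \tag{A8}$$
By the mirror statement for the previous stage, the incoming projectors satisfy $\sum_kQ_k\preceq2h_jI$. For $j=1$, this holds because $2h_1\ge m$.

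Put $E^j=Z^j-Y$ and $W_k=(\Lambda_k+GE^j_k)BQ_k$. The matrices $B$ and $Q_k$ are fixed before the batch is drawn. Lemma A1, (A6) and (A7) give
$$\|GE^jB_c\|_{\rm sp}\vee\|A_cE^jG'\|_{\rm sp}\le\tau,\qquad\|W\|_{\rm sp}\le2\tau,\qquad\|W\|_{\rm row}^2\le C\eta h_j\tau^2. \tag{A9}$$
Here we used $\sigma\le\tau$ and $\eta h_j\ge\kappa\ge1$.

Now $GZ_k^jBQ_k=F_kBQ_k+W_k$. Taking $z=\Pi_kx$ in (A2) yields
$$x^*g(GM_kG)x\le\tau^{-2}\|W_k^*(I-\Pi_k)x\|^2+\|\Pi_kx\|^2\le2\tau^{-2}\|W_k^*x\|^2+9\|\Pi_kx\|^2 .$$
Summing over $k$ gives $\sum_k(M_k:G^{-2})\preceq C\eta h_jG^{-2}$.

If $S\preceq\gamma G^{-2}$, it follows that
$$\Phi(\gamma'G^{-2})\preceq(\gamma+C\eta)G^{-2}\qquad\text{for }1\le\gamma'\le3 .$$
Choose $\gamma'=\gamma+C\eta$. Every iterate of $\mathsf{Bal}$ is then dominated by $\gamma'G^{-2}$, so update (b) is safe.

**Step 3: The filters lose little.** For $j\ge2$, apply Lemma A2 to the tensor $A_cRB_c/v$ and the batches of stages $j-1$ and $j$. Take $\Omega$ to be the odd batch and $\Omega'$ the even one. After update (a) of stage $j$, we have $A_cSA_c\succeq S_\Omega$ and $B_cS'B_c\succeq S'_{\Omega'}$. From then on,
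$$\|A(Z^j-Z^{j-1})B\|_{\rm sp}\le Cv\sqrt{\mu\ell/n}\le\tau. \tag{A10}$$

We claim that, after stage $j$ and for all $k$,
$$\|(I-P_k)AZ_k^jB\|\le2j\tau\quad(j\text{ odd}),\qquad\|AZ^j_kB(I-Q_k)\|\le2j\tau\quad(j\text{ even}). \tag{A11}$$

For odd $j$, the previous stage and (A10) give
$$\|AZ_k^jB(I-Q_k)\|\le(2j-1)\tau. \tag{A12}$$
This is trivial for $j=1$. The definition of $P_k$ gives $\|(I-P_k)AZ^j_kBQ_k\|\le\tau$. Adding the two bounds proves (A11). The even case is the mirror.

**Step 4: The new residual.** Let $X^+$ be the updated estimate and $R^+=Y-X^+$. We show that $D=GR^+B$ has the form
$$D_k=\tilde F_k+\tilde\Lambda_k+K_kJ_k,\qquad\operatorname{range}\tilde F_k\subseteq\operatorname{range}F_k,$$
where
$$\begin{gathered}\|D\|_{\rm sp}\le C\ell\tau,\qquad\|\tilde\Lambda\|_{\rm fr}\le\tau,\\ \|K\|_{\rm sp}\le2\tau,\qquad\|K\|_{\rm row}\le C\sqrt\kappa\,\tau,\qquad\|J\|_{\rm sp}\le C\ell,\qquad\|J\|_{\rm col}\le C\ell\sqrt H.\end{gathered} \tag{A13}$$

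With $W$ from stage $\ell$,
$$GR_k^+B=F_kB(I-Q_k)+\Lambda_kB-W_kQ_k .$$
Take $K=-W$ and $J=Q$. Their bounds follow from Step 2. The bound on $\|D\|_{\rm sp}$ follows from $D_k=GZ_k^\ell B(I-Q_k)-GE_k^\ell B$, (A9) and (A12).

The update of $X$ is not symmetric, so the mirror of (A13) needs its own proof. Let $A_-$ and $P_k^-$ be the values of $A$ and $P_k$ used in stage $\ell-1$. Put
$$\Upsilon_k=P_k^-A_-Z_k^{\ell-1}B,\qquad\Psi_k=(\Upsilon_kQ_k)^\dagger,\qquad J_k'=AZ_k^\ell B\Psi_k,$$
where $\dagger$ denotes the pseudoinverse.

The matrix $Q_k$ projects onto the right singular vectors of $\Upsilon_k$ with singular values above $\tau$. Therefore
$$\Psi_k\Upsilon_k=Q_k,\qquad Q_k\Psi_k=\Psi_k,\qquad\|\Psi_k\|\le1/\tau,\qquad\|\Upsilon_k\Psi_k\|\le1 .$$

By (A10) and the mirror of (A12), $\|AZ_k^\ell B-AA_-^{-1}\Upsilon_k\|\le2\ell\tau$. Hence $\|J'\|_{\rm sp}\le1+2\ell$. Also $J'_kJ_k'^*\preceq AM_kA$, with $M_k$ from stage $\ell$. The third property of parallel sums gives $J'_kJ_k'^*\preceq C\ell^2g(AM_kA)$. Thus (A8) yields $\|J'\|_{\rm row}\le C\ell\sqrt H$.

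Since $AX_k^+=J_k'P_k^-A_-Z_k^{\ell-1}$, we obtain
$$AR_k^+G'=(A-J'_kP_k^-A_-)F'_k+A\Lambda'_k+J'_kK'_k,$$
where $K'_k=-P_k^-A_-(\Lambda'_k+E_k^{\ell-1}G')$.

The mirror of (A9) gives $\|K'\|_{\rm sp}\le2\tau$ and $\|K'\|_{\rm col}\le C\sqrt\kappa\,\tau$. Finally,
$$\|AR^+G'\|_{\rm sp}\le\|AE^\ell G'\|_{\rm sp}+\sqrt2\,\|A(Z^\ell-X^+)B\|_{\rm sp}\le C\ell\tau .$$
This proves the mirror of (A13).

**Step 5: Closing the induction.** Put $D^\circ=D-\tilde F$. By (A13) and (A1),
$$\|D^\circ\|_{\rm row}\le C\ell\sqrt\kappa\,\tau,\qquad\|D^\circ\|_{\rm col}\le C\ell\sqrt H\,\tau,\qquad\|D^\circ\|_{\rm fr}\le C\ell\sqrt{\mu\kappa H}\,\tau .$$
Also $\|\tilde F\|_{\rm sp}\le C\ell\tau$ and $\tilde F_k=\Pi_k\tilde F_k$, so $\|\tilde F\|_{\rm row}\le C\ell\sqrt\kappa\,\tau$. By (A6),
$$\|D\|_{\rm row}\le C\sqrt{c_0}\,\rho\le\rho/2 .$$

Applying (A1) to $\tilde F_k=\Pi_k\tilde F_k$ gives
$$\begin{aligned}D(t)^*D(t)&\preceq2\mu\kappa\sum_k\tilde F_k^*\tilde F_k+2\|D^\circ\|^2_{\rm fr}I\\&\preceq4\mu\kappa\sum_kD_k^*D_k+C\mu H\kappa\ell^2\tau^2I\\&\preceq\mu H\Big(\sum_kD_k^*D_k+\frac{\rho^2}4I\Big).\end{aligned}$$
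With its mirror, this is **I($\rho/2$)**.

In the last round, $\rho^2=H\sigma^2$. The mirror invariant and (A5) give $\|GR^+G'\|_{\rm col}\le\rho$. Multiplying $D$ on the right by $B^{-1}G'$ in the last display then gives
$$\|GR^+G'\|_{\rm fr}^2\le C\mu H\rho^2=C\mu H^2\sigma^2 .$$
This is the required bound, since $H=\kappa\ell^2/c_0$.

Inequalities (A3) and (A4) were used at most $20m\ell^2$ times, each time for a function fixed before its batch was drawn. A union bound completes the proof. □

#### A.2.2. Lemmas for the Proof of Proposition A1

**Lemma A1.** *Suppose $\|D\|_{\rm row}\vee\|D\|_{\rm col}\le v$ and $\|D\|_{\rm fr}\le v\sqrt{2\mu H}$. Let $Q_k$ be orthogonal projectors with $\sum_kQ_k\preceq hI$, where $h\ge H$. For a new batch, put $E_k=\hat{\mathbb E}[\varphi_kD]-D_k$. With high probability,*
$$\|E\|_{\rm sp}\le Cv\sqrt{\mu\ell/n},\qquad\|(E_kQ_k)_k\|_{\rm row}\le Cv\sqrt{h\mu\ell/n}.$$

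**Proof.** The first bound follows from (A3) applied to each $\varphi_kD$, using $\mu H\ell/n\le1$.

For the second, let $\mathbf Q(t)=[\varphi_1(t)Q_1,\dots,\varphi_m(t)Q_m]$. Then $\mathbf Q(t)\mathbf Q(t)^*\preceq\mu hI$. Orthonormality of the $\varphi_k$ gives $\mathbb E\,\mathbf Q^*\mathbf Q=\operatorname{diag}(Q_k)\preceq I$.

Thus $D(t)\mathbf Q(t)$ has norm at most $v\mu\sqrt{2Hh}$, and both of its second moments have norm at most $2\mu hv^2$. Its sampling error is $[E_1Q_1,\dots,E_mQ_m]$. Apply (A3). □

The next lemma needs no bound on the frames. It handles components that are very large on a few, mostly unobserved, frames.

**Lemma A2** (Agreement of two batches). *Let $R$ be any tensor, and let $\Omega,\Omega'$ be two batches. Put*
$$S_\Omega=I+\hat{\mathbb E}_\Omega RR^*,\qquad S'_{\Omega'}=I+\hat{\mathbb E}_{\Omega'}R^*R .$$
*With high probability, for all $k$,*
$$\big\|S_\Omega^{-1/2}\big(\hat{\mathbb E}_\Omega[\varphi_kR]-\hat{\mathbb E}_{\Omega'}[\varphi_kR]\big)S_{\Omega'}'^{-1/2}\big\|\le C\sqrt{\mu\ell/n}.$$

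**Proof.** Let $w=n/(C_1\ell)$, where $C_1$ is twice the constant in (A4). Choose fixed points
$$\Sigma=I+\frac w2\mathbb E\big[(RR^*/w):\Sigma\big],\qquad\Sigma'=I+\frac w2\mathbb E\big[(R^*R/w):\Sigma'\big].$$
Applying (A4) after conjugation by $\Sigma^{-1/2}$ gives
$$S_\Omega\succeq I+w\,\hat{\mathbb E}_\Omega\big[(RR^*/w):\Sigma\big]\succeq\Sigma/2 .$$
Similarly, $S'_{\Omega'}\succeq\Sigma'/2$.

Put $\bar R=\Sigma^{-1/2}R\Sigma'^{-1/2}$. Since $\Sigma,\Sigma'\succeq I$, the fixed point equations imply
$$\mathbb E\,g(\bar R\bar R^*/w)\preceq\frac2wI,\qquad\mathbb E\,g(\bar R^*\bar R/w)\preceq\frac2wI .$$

Let $\Theta(t)$ and $\Theta'(t)$ be the left and right singular projectors of $\bar R(t)$ for singular values above $\sqrt w$. Put $R^\circ=\bar R-\Theta\bar R=\bar R-\bar R\Theta'$, frame by frame. Then
$$\|R^\circ\|_{\rm fr}\le\sqrt w,\qquad\|R^\circ\|_{\rm row}\vee\|R^\circ\|_{\rm col}\le2,\qquad\|\mathbb E\Theta\|\vee\|\mathbb E\Theta'\|\le4/w .$$

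By (A3), both batch averages of $\varphi_kR^\circ$ lie within $C\sqrt{\mu\ell/n}$ of $R^\circ_k$. So the part $\Sigma^{1/2}R^\circ\Sigma'^{1/2}$ of $R$ satisfies the claimed bound. By (A4), we also have $\|\hat{\mathbb E}_\Omega\Theta'\|\vee\|\hat{\mathbb E}_{\Omega'}\Theta\|\le C\ell/n$.

The remainder has two expressions:
$$R-\Sigma^{1/2}R^\circ\Sigma'^{1/2}=R\,\Sigma'^{-1/2}\Theta'\Sigma'^{1/2}=\Sigma^{1/2}\Theta\,\Sigma^{-1/2}R .$$
For $\Omega$, use the first. The matrix Cauchy–Schwarz inequality gives
$$\big\|S_\Omega^{-1/2}\hat{\mathbb E}_\Omega[\varphi_kR\,\Sigma'^{-1/2}\Theta']\big\|^2\le\mu\,\big\|S_\Omega^{-1/2}\hat{\mathbb E}_\Omega[RR^*]S_\Omega^{-1/2}\big\|\,\|\hat{\mathbb E}_\Omega\Theta'\|\le\frac{C\mu\ell}n .$$
The remaining factor $\Sigma'^{1/2}S_{\Omega'}'^{-1/2}$ has norm at most $\sqrt2$. For $\Omega'$, use the second expression and the mirror argument. □

### A.3. Proofs of Theorems 1 and 2 and Corollary 1

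By (3), the matrices $G=2^{1-\ell}I$ and $G'=2^{1-\ell}I$ are admissible with $F=F'=0$. Proposition A1 therefore gives the bound on $S,S'$ used in Section 4. The stopping rule adds at most $e^{-2\ell}$ to the failure probability.

**Construction of the rescaling.** Let $\theta=\sigma/(2m\sqrt\mu)$, and choose a fixed point
$$\Gamma=I+\frac2\kappa\sum_k\big(\theta^{-2}T_kT_k^*:\Gamma\big).$$
Put $G=\Gamma^{-1/2}$ and $g_k=g(\theta^{-2}GT_kT_k^*G)$. Then
$$0\preceq g_k\preceq\Pi_{G\mathcal U_k},\qquad\sum_kg_k=\frac\kappa2(I-G^2). \tag{A14}$$

Let $F_k$ be the part of $GT_k$ with singular values above $\theta$. Its range projector is at most $2g_k$, so these projectors sum to at most $\kappa I$. Also $\|GT-F\|_{\rm fr}\le m\sqrt\mu\,\theta=\sigma/2$. Hence $G$ is left admissible.

Construct $G'$ by the mirror procedure. Proposition A1 gives
$$\|G(X-T)G'\|_{\rm fr}\le C\sqrt\mu\,\kappa\ell^2\sigma. \tag{A15}$$

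**Proof of Theorem 2.** Let $\mathcal W$ be spanned by the eigenvectors of $G^2$ with eigenvalues below $1/2$. Taking traces in (A14) gives $\frac\kappa4\dim\mathcal W\le\sum_k\operatorname{rank}T_k$. Moreover, $\|\Pi_{\mathcal W^\perp}G^{-1}\|\le\sqrt2$. Define $\mathcal W'$ likewise, and apply (A15) and (2). □

**Proof of Theorem 1.** If $\kappa\ge\nu(T)$, the identity matrices are admissible, which gives $\chi=1$. For the general case, (A15) and symmetry reduce the claim to $\|G^{-1}\|\le\sqrt\chi$.

Put $\beta=\delta/(3\sqrt{dm})$. Let $\mathcal W_j$ be spanned by the eigenvectors of $G$ with eigenvalues at most $\beta^j$, and let $p_j=\dim\mathcal W_j$. We show that $p_{j+1}\le p_j/2$ for all $j\ge0$.

Assume $p_{j+1}\ge1$. By (A14),
$$\sum_k\operatorname{tr}\big(\Pi_{G\mathcal U_k}\Pi_{\mathcal W_{j+1}}\Pi_{G\mathcal U_k}\big)\ge\frac{3\kappa}8p_{j+1}.$$
These matrices have at most $dm$ eigenvalues in total, all in $[0,1]$. Those below $1/(8dm)$ contribute at most $1/8$. So at least $\kappa p_{j+1}/4$ eigenvalues are $1/(8dm)$ or larger.

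Write the spans of the corresponding eigenvectors as $G\mathcal U'_k$, with $\mathcal U_k'\subseteq\mathcal U_k$. For a unit vector $u\in\mathcal U'_k$,
$$\beta^j\operatorname{dist}(u,\mathcal W_j)\le\|Gu\|\le\sqrt{8dm}\,\|\Pi_{\mathcal W_{j+1}}Gu\|\le\sqrt{8dm}\,\beta^{j+1}.$$
Thus $\operatorname{dist}(u,\mathcal W_j)\le\delta$. Definition 1 gives
$$\frac\kappa4p_{j+1}\le\sum_k\dim\mathcal U'_k\le\kappa_\delta(T)\,p_j\le\frac\kappa8p_j .$$
Therefore $p_j=0$ for $j=\lfloor\log_2(2d)\rfloor$, and $\|G^{-1}\|\le\beta^{-j}\le\sqrt\chi$.

For the noiseless statement, take $\kappa=8(1\vee\kappa_\delta(T))$, and choose $\sigma$ so that the right side of (4) equals $\epsilon a$. Since $\mu\le m$ and $\kappa\le8m$, condition (3) holds for some
$$\ell=O\big(\log(2d)\log(2dm/\delta)+\log(1/\epsilon)\big).$$
The sample bound follows from (2). □

**Proof of Corollary 1.** A run meets a corrupted frame with probability at most $1/10$. Since $\ell\ge3$, it satisfies (4) with probability at least $0.85$. By Hoeffding's inequality, a strict majority of the runs do so with probability at least $1-e^{-q/5}$.

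Select the output that is the center of the smallest $\|\cdot\|_{\rm fr}$-ball containing a strict majority of the outputs. Its radius is at most twice the bound (4), and the ball contains a successful output. The triangle inequality finishes the proof. □

### A.4. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By symmetry, assume the congestion is attained on the left. There are a subspace $\mathcal W$ and subspaces $\mathcal U_k'\subseteq\mathcal U_k$, whose unit vectors lie within $\delta$ of $\mathcal W$, such that $\sum_k\dim\mathcal U'_k>|\Omega|\dim\mathcal W$.

By counting dimensions, there are vectors $u_k\in\mathcal U_k'$, not all zero, for which $x(t)=\sum_k\overline{\varphi_k(t)}u_k$ satisfies $\Pi_{\mathcal W}x(t)=0$ on $\Omega$. Parseval's identity gives
$$\sum_{t\in\Omega}\|x(t)\|^2\le\sum_{t\in[m]}\|\Pi_{\mathcal W^\perp}x(t)\|^2=m\sum_k\|\Pi_{\mathcal W^\perp}u_k\|^2\le\delta^2\sum_{t\in[m]}\|x(t)\|^2 .$$

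Set $\Delta(t)=x(t)e_1^*$. The columns of $(T+c\Delta)_k$ lie in $\mathcal U_k$, so no slice rank increases. □

If $T$ is real and $L$ is real or the DFT, then the real or the imaginary part of $\Delta$ has the same properties. The obstruction therefore also holds among real tensors.

**Proof of Theorem 4.** Choose sets $I_1,\dots,I_s\subseteq[m]$ of size $N+1$, consecutively around the cycle $[m]$. Each index is used at most $r$ times. Let
$$T_k=\sum_{j:\,k\in I_j}\zeta_{jk}\,e_je_j^*,$$
with independent standard complex Gaussians $\zeta_{jk}$. Suppose an estimator succeeds with probability at least $3/4$.

Given the sampled indices, for each $j$ choose a unit vector in $\mathbb C^{I_j}$ that contributes zero to all observed frames. Resample the component of $(\zeta_{jk})_k$ along this vector. This produces a tensor $T'$ with the same distribution and the same observations as $T$.

Put $\Delta=T-T'$. Its slices are diagonal. The norm of the vector $((\Delta_k)_{jj})_k$ is the modulus of a complex Gaussian of variance $2$. A standard complex Gaussian $\zeta$ satisfies $\mathbb P(|\zeta|<x)\le x^2$. So all $s$ norms are at least $(2s)^{-1/2}$ with probability at least $3/4$.

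With positive probability, this holds and the same output succeeds for both $T$ and $T'$. Adding the two pairs of subspaces, we obtain $\mathcal W,\mathcal W'$ with
$$\dim\mathcal W+\dim\mathcal W'<s,\qquad\|\Pi_{\mathcal W^\perp}\Delta\,\Pi_{\mathcal W'^\perp}\|_{\rm sp}<\frac1{6dm}.$$

Now draw independent standard complex Gaussians $c_k$, and put $M=\sum_kc_k\Delta_k$. With positive probability, $\sum_k|c_k|\le2m$ and the first $s$ diagonal entries of $M$ all have modulus at least $1/(3s)$.

The matrix $M-\Pi_{\mathcal W^\perp}M\Pi_{\mathcal W'^\perp}$ has rank less than $s$. The Eckart–Young theorem therefore gives
$$\frac1{3s}\le\|\Pi_{\mathcal W^\perp}M\Pi_{\mathcal W'^\perp}\|<\frac{2m}{6dm}=\frac1{3d}.$$
This contradicts $s\le d$. □
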